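# EXPLICIT INAPPROXIMABILITY BOUNDS FOR SCHEDULING UNRELATED MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove explicit lower bounds on the approximability of non-preemptive unrelated parallel machine scheduling with the total weighted completion time objective. Earlier hardness results only exclude an approximation scheme. With release dates, it is NP-hard to approximate the optimum within a factor of $1.146$, and within $1.155$ under the Unique Games Conjecture. Without release dates, every factor below $33/32$ is NP-hard to achieve. We also prove an unconditional bound on linear programs: for some sets of $n$ jobs with release dates, every $1.227$–relaxation whose constraints do not depend on the job weights has $2^{n^{\Omega(1)}}$ inequalities. These bounds do not meet the best known performance guarantees.

For a related objective we obtain the exact threshold. If jobs have release dates and delivery times, and each machine has at most two finite processing times, then the time of the last delivery can be approximated within a factor of $2$, and within no smaller factor unless P = NP.

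**Key words.** hardness of approximation, scheduling, unrelated machines, release dates, LP relaxation

**AMS subject classifications.** 90B35, 68Q17, 90C27, 68M20

**1. Introduction.** An approximation algorithm can only be judged against the best guarantee that polynomial time permits. For minimizing total weighted completion time on unrelated machines, the algorithms have improved repeatedly over the past decade, while little has been learned about their limits. This paper supplies such limits. Following [24], we call a linear program (LP) a *$\rho$–relaxation* if the true optimum never exceeds $\rho$ times its optimal value.

An instance consists of a set $J$ of jobs and a set of machines. Job $j$ has a weight $w_j\geqslant 0$ and a release date $r_j\geqslant 0$. It must run without interruption on one machine $i$, where it takes time $p_{ij}>0$, and jobs on the same machine may not overlap. The objective is $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$. The problem is written $\mathrm R\,|\,r_j\,|\sum w_jC_j$, or $\mathrm R\,|\,|\sum w_jC_j$ if all release dates are zero.

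All our hard instances are *restricted assignment* instances: $p_{ij}\in\{p_j,\infty\}$, and $j$ is *eligible* on the machines where $p_{ij}$ is finite. We use rational data. In the NP-hardness results all weights are positive, so the data can be scaled to integers and $\infty$ can be replaced by a large integer.

Schulz and Skutella [24] rounded a time-indexed LP at random and obtained performance guarantees of $2+\varepsilon$ with release dates and $3/2+\varepsilon$ without. Skutella [26] removed the $\varepsilon$. With release dates, Im and Li [14] reached $1.8786$. Without them, Bansal, Srinivasan, and Svensson [3] went below $3/2$, and further work led to $1.36+\varepsilon$ [20] and $1.3168+\varepsilon$ [28].

On the other side, Hoogeveen, Schuurman, and Woeginger [13] proved that both problems are APX-hard. The approximability of these problems is the subject of the eighth of the ten open problems of Schuurman and Woeginger [25]. Schulz and Skutella closed their paper by pointing out that the absence of an approximation scheme was the only known limit. To our knowledge, this has not changed since.

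We show that $\mathrm R\,|\,r_j\,|\sum w_jC_j$ is NP-hard to approximate within $1.146$. This holds even if there are only two processing times and every job is eligible on at most three machines. The bound rises to $1.155$ under the Unique Games Conjecture [16], a proof of which has recently been announced [22]. For $\mathrm R\,|\,|\sum w_jC_j$ we rule out every factor below $33/32$, even if $w_j=p_j$ for all jobs.

Schulz and Skutella also asked how much additional constraints can improve their LP. We do not determine the quality of that particular LP, but we bound all such improvements at once. With release dates, no polynomial-size LP with weight-independent constraints is a $1.227$–relaxation. The same gap applies to the configuration LP [27], for which a gap of $13/12$ was known without release dates [15]. Table 1.1 collects the results.

| Model | Known guarantee | Known hardness | New lower bound |
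|---|---|---|---|
| $\mathrm R\,\vert\,r_j\,\vert\sum w_jC_j$ | $1.8786$ [14] | APX-hard [13] | $1.146$ |
| same, under the Unique Games Conjecture | | | $1.155$ |
| same, for small weight-independent LPs | | | $1.227$ |
| $\mathrm R\,\vert\,\vert\sum w_jC_j$ | $1.3168+\varepsilon$ [28] | APX-hard [13] | $33/32-\varepsilon$ |
| same, restricted assignment with $w_j=p_j$ | $1.21$ [15] | APX-hard [26, 15] | $33/32-\varepsilon$ |

TABLE 1.1. *Bounds for total weighted completion time. The third row is unconditional; the other lower bounds assume* $\mathrm P\neq\mathrm{NP}$.

Our basic gadget is the one from Skutella's proof of APX-hardness [26, Section 7]. A long job blocks one of two machines and thereby sets a variable, and a short job needs a free machine among those that represent a clause. Chakrabarty and Goel [5] combined a similar gadget with Håstad's theorem on linear equations [11] for allocation problems; see [29] for recent results on those problems based on Unique Games.

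Release dates raise a difficulty that allocation problems do not have. A schedule can escape a violated clause by postponing just one of the long jobs involved, and it may postpone each long job by a different amount. We respond in two ways.

First, we release copies of every clause at many dates, with weights under which no distribution of delays is cheap. Streams of short jobs play a similar role in the lower bounds of [7, 14] for particular algorithms.

Second, we use clause systems in which *every* set of machines contains at least about as many clauses as a random set of its size. Related quasi-randomness properties were obtained by Holmerin and Khot [12, 17] under assumptions stronger than $\mathrm P\ne\mathrm{NP}$. We derive the one we need from Håstad's test, a multilayered construction in the spirit of [8], and an averaging argument similar to the local repetition lemma of [10].

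Section 2 gives the reduction from clause systems to scheduling. Sections 3 and 4 construct the systems, and Section 5 treats the problem without release dates. Section 6 contains the bound on LP relaxations. In Section 7 we consider guarantees that hold for all jobs at once, and find the exact threshold for delivery times with two processing times per machine. Section 8 lists what remains open.

**2. Scheduling with Staggered Release Dates.** Fix integers $k,q\geqslant2$. A *$(k,q)$–system* $H$ consists of

- a finite set $X$, partitioned into *blocks* of $q$ elements;
- a probability measure $\mu$ on $X$ that is constant on each block;
- a set $E\subseteq X^k$ of *clauses*, with a probability distribution $D$ on $E$.

We identify a clause with the set of its entries when convenient. A *transversal* is a set $T\subseteq X$ with exactly one element in each block. We call $H$ *$\delta$–coverable* if $\Pr_{e\sim D}[e\cap T=\emptyset]\leqslant\delta$ for some transversal $T$. We call $H$ *$\delta$–dense* if

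$$\Pr_{e\sim D}[e\subseteq B]\;\geqslant\;\mu(B)^k-\delta\qquad\text{for all }B\subseteq X.$$

Put $\beta=(1-1/q)^k$, and for $c>0$ let

$$\varphi(c)=\int_0^1\frac{\beta u^k}{c+\beta u^k}\,du .$$

This function is continuous and strictly decreasing, with values in $(0,1)$. It therefore has a unique fixed point $c_{k,q}$, and we set $\rho_{k,q}=1+c_{k,q}$. The Appendix verifies that

$$\rho_{2,2}>1.227,\qquad \rho_{3,2}>1.146,\qquad \rho_{4,3}>1.155. \tag{2.1}$$

The function $\varphi$ arises as follows. Suppose that a fraction $u$ of the long jobs, each of length $1$, has started by time $t$. In a dense system, short jobs released at $t$ then wait at least about $\beta u^k(1-t)$ on average. Keeping this below $ct$ at all times forces an average delay of $\varphi(c)$ on the long jobs.

Fix a rational $c$ with $0<c<c_{k,q}$, so that $\varphi(c)>c$. For an integer $N$ and $h=0,\dots,N$, put

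$$u_h=\frac hN,\qquad t_h=\frac{\beta u_h^k}{c+\beta u_h^k}.$$

Then $0=t_0<t_1<\dots<t_N<1$, and

$$(1-t_h)\,\beta u_h^k=c\,t_h. \tag{2.2}$$

Since the Riemann sums converge to $\varphi(c)$, we can fix $N$ such that

$$\frac1N\sum_{h=0}^{N-1}t_h\;\geqslant\; c. \tag{2.3}$$

Finally, with all sums over $h=1,\dots,N$, define

$$\nu_h=\frac{(t_h-t_{h-1})\,u_h}{k\,c\,t_h},\qquad A=1+\sum_h\nu_ht_h,\qquad W=\sum_h\nu_h,\qquad W'=\sum_h\nu_h(1-t_h).$$

These constants depend only on $k$, $q$, and $c$. The following construction takes a system $H$ and a rational $\delta>0$.

REDUCTION STAGGERED RELEASE

(1) Create one machine for each element of $X$.

(2) For each block $b$, create $q-1$ *long* jobs, eligible on the machines of $b$. Each has processing time $1$, release date $0$, and weight $\mu(b)/(q-1)$.

(3) For each $e\in E$ and $h=1,\dots,N$, create a *short* job $(e,h)$, eligible on the machines of $e$. It has processing time $\sigma=\delta/(N|E|)$, release date $t_h$, and weight $\nu_hD(e)$.

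The long jobs have total weight $1$. Number the short jobs from $1$ to $N|E|$ in order of non-decreasing release dates, and let $\iota(e,h)$ be the number of $(e,h)$. Put $A_H=A+\sum_{e,h}\nu_hD(e)\,\iota(e,h)\,\sigma$. Then $A\leqslant A_H\leqslant A+\delta W$.

LEMMA 2.1. *For every transversal $T$ there is a feasible schedule $S_T$ of value*

$$A_H+W'\Pr_{e\sim D}[e\cap T=\emptyset].$$

*In particular, if $H$ is $\delta$–coverable, the optimum is at most $A+2\delta W$.*

*Proof.* Start the long jobs at time $0$, one on each machine outside $T$. If $e$ meets $T$, let $(e,h)$ complete at time $t_h+\iota(e,h)\sigma$ on a machine of $e\cap T$. Otherwise let it complete at time $1+\iota(e,h)\sigma$ on any machine of $e$. The numbering ensures that no two jobs overlap. Summing the weighted completion times gives the stated value. ∎

LEMMA 2.2. *If $H$ is $\delta$–dense, every feasible schedule has value at least $(1+c)A-\delta W$.*

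*Proof.* Fix a schedule, and let $G(t)$ be the total weight of the long jobs that start strictly before $t$. Write $G_h=G(t_h)$. Since $G$ is non-decreasing, the long jobs contribute at least

$$1+\int_0^1(1-G(t))\,dt\;\geqslant\;1+\sum_h(t_h-t_{h-1})(1-G_h). \tag{2.4}$$

Let $B_h$ be the set of machines on which a long job starts strictly before $t_h$. As $t_h<1$, each of these machines has exactly one such job. The measure of a machine is $1-1/q$ times the weight of a long job of its block. Hence $\mu(B_h)=(1-1/q)G_h$.

Every machine in $B_h$ is busy with its long job from $t_h$ until at least time $1$. Thus $(e,h)$ completes no earlier than $1$ if $e\subseteq B_h$, and no earlier than $t_h$ in any case. By density, the short jobs released at $t_h$ contribute at least

$$\nu_ht_h+\nu_h(1-t_h)\,\beta G_h^k-\delta\nu_h. \tag{2.5}$$

Convexity gives $G_h^k\geqslant u_h^k+ku_h^{k-1}(G_h-u_h)$. With (2.2) and the definition of $\nu_h$, this yields

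$$\nu_h(1-t_h)\,\beta G_h^k\;\geqslant\;c\,\nu_ht_h+(t_h-t_{h-1})(G_h-u_h).$$

We substitute this into (2.5), sum over $h$, and add (2.4). The terms in $G_h$ cancel, so the value of the schedule is at least

$$1+\sum_h(t_h-t_{h-1})(1-u_h)+(1+c)\sum_h\nu_ht_h-\delta W .$$

Summation by parts shows that the first sum equals the left-hand side of (2.3). It is therefore at least $c$, and the lemma follows. ∎

THEOREM 2.3. *Suppose that, for every $\delta>0$, it is NP-hard to distinguish $\delta$–coverable from $\delta$–dense $(k,q)$–systems. Then it is NP-hard to approximate $\mathrm R\,|\,r_j\,|\sum w_jC_j$ within any factor $\rho<\rho_{k,q}$. This holds for restricted assignment instances with two processing times in which each job is eligible on at most $\max\{k,q\}$ machines.*

*Proof.* Choose $c$ with $\rho<1+c<\rho_{k,q}$. Since $A$ and $W$ do not depend on $\delta$, we can then choose $\delta$ such that

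$$(1+c)A-\delta W\;>\;\rho\,(A+2\delta W). \tag{2.6}$$

The reduction runs in polynomial time. By Lemmas 2.1 and 2.2, a $\rho$–approximation algorithm separates the two kinds of systems. ∎

Inequality (2.6) is strict. By Markov's inequality, a randomized algorithm with expected performance guarantee $\rho$ would therefore imply NP = RP.

**3. Dense Systems from Label Cover.** A *Label Cover* instance consists of a bipartite graph $(U,V,F)$ without isolated vertices, label sets $\Sigma$ for $U$ and $\Gamma$ for $V$, and a map $\pi_f:\Sigma\to\Gamma$ for each edge $f\in F$. A labeling satisfies $f=(u,v)$ if $\pi_f$ sends the label of $u$ to the label of $v$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

THEOREM 3.1 ([1, 23]). *For every $\gamma>0$ there are finite sets $\Sigma,\Gamma$ for which it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $\gamma$.*

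A direct use of Håstad's test would allow a schedule to treat the two sides of the graph differently. We prevent this by using many layers and comparing two of them at a random scale.

Let $L=2^d$. A *random pair* $\ell<\ell'$ in $\{0,\dots,L-1\}$ is drawn as follows. Choose $s\in\{0,\dots,d-1\}$ uniformly, cut $\{0,\dots,L-1\}$ into $2^s$ intervals of equal length, and choose one such interval $I$ uniformly. Then choose $\ell$ in the lower half of $I$ and $\ell'$ in the upper half, independently and uniformly.

LEMMA 3.2. *Let $m_0,\dots,m_{L-1}\in[0,1]$ have average $\bar m$. A random pair satisfies*

$$\mathrm E[m_\ell^2\,m_{\ell'}]\;\geqslant\;\bar m^3-\frac{3}{2\sqrt d}.$$

*Proof.* Let $M_I$ be the average of the $m_i$ over $I$. Let $M_I+\theta_I$ and $M_I-\theta_I$ be the averages over the lower and upper halves. All three lie in $[0,1]$, so

$$\mathrm E[m_\ell^2m_{\ell'}\mid I]\;\geqslant\;(M_I+\theta_I)^2(M_I-\theta_I)\;\geqslant\;M_I^3-3|\theta_I| .$$

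Since $\mathrm E[M_I]=\bar m$, convexity gives $\mathrm E[M_I^3]\geqslant\bar m^3$.

For a uniformly random index $i$, the averages over the nested intervals containing $i$ form a martingale that runs from $\bar m$ to $m_i$. Its increments are $\pm\theta_I$. Their second moments sum to the variance of $m_i$, which is at most $1/4$. Hence $\mathrm E[\theta_I^2]\leqslant1/(4d)$ and $\mathrm E|\theta_I|\leqslant 1/(2\sqrt d)$. ∎

LEMMA 3.3. *For every $\delta>0$, it is NP-hard to distinguish $\delta$–coverable from $\delta$–dense $(3,2)$–systems.*

*Proof.* We may assume that $\delta<1/2$ is rational. Take $d\geqslant9/\delta^2$, $L=2^d$, and a Label Cover instance from Theorem 3.1 with $\gamma=\delta^3$.

*The layers.* For $\ell=0,\dots,L-1$, layer $\ell$ has vertex set $V^\ell\times U^{L-1-\ell}$ and label set $\Lambda_\ell=\Gamma^\ell\times\Sigma^{L-1-\ell}$. Let $\omega$ be a sequence of $L-1$ independent uniform edges $(u_i,v_i)$. It determines in each layer the vertex

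$$z_\ell=(v_1,\dots,v_\ell,u_{\ell+1},\dots,u_{L-1}).$$

For $\ell<\ell'$ it also determines a map $\pi:\Lambda_\ell\to\Lambda_{\ell'}$. This map applies the constraint of the $i$th edge in each coordinate $i$ with $\ell<i\leqslant\ell'$, and leaves the other coordinates unchanged.

Suppose the instance has value at most $\gamma$. Then every labeling $\lambda$ of the layers satisfies, for all $\ell<\ell'$,

$$\Pr_\omega\big[\pi(\lambda(z_\ell))=\lambda(z_{\ell'})\big]\leqslant\gamma. \tag{3.1}$$

To see this, fix all edges of $\omega$ except the $\ell'$th. Then $z_\ell$ depends only on $u_{\ell'}$, and $z_{\ell'}$ only on $v_{\ell'}$. The $\ell'$th coordinates of their labels thus define a labeling of the original instance, and the event in (3.1) implies that it satisfies the remaining edge.

*The system.* Let $X$ consist of all pairs $(z,x)$, where $z$ is a vertex of some layer $\ell$ and $x:\Lambda_\ell\to\mathbb F_2$. The blocks are the sets $\{(z,x),(z,x+\mathbf 1)\}$. The measure $\mu$ is the distribution of $(z_\ell,x)$ for independent uniform $\omega$, $\ell$, and $x$.

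To draw a clause, choose $\omega$ and a random pair $\ell<\ell'$. Choose $x:\Lambda_{\ell'}\to\mathbb F_2$ and $y:\Lambda_\ell\to\mathbb F_2$ uniformly. Choose $\xi:\Lambda_\ell\to\mathbb F_2$ with independent entries, each equal to $1$ with probability $\delta$. The clause is

$$\big((z_{\ell'},x),\ (z_\ell,y),\ (z_\ell,\,y+x\circ\pi+\xi)\big).$$

Since $L$, $\Sigma$, and $\Gamma$ are fixed, the system has polynomial size.

*Value $1$ implies coverable.* Extend a labeling that satisfies all edges coordinatewise to a labeling $\lambda$ of the layers. The set $T=\{(z,x):x(\lambda(z))=0\}$ is a transversal. The three bits that decide whether the entries of a clause lie in $T$ sum to $\xi(\lambda(z_\ell))$. With probability $1-\delta$ this sum is $0$, and then at least one of the three bits is $0$.

*Value at most $\gamma$ implies dense.* Fix $B\subseteq X$, and let $g_z$ be the indicator function of $\{x:(z,x)\in B\}$. We use Fourier coefficients with respect to the characters $x\mapsto(-1)^{\sum_{a\in S}x(a)}$.

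For fixed $\omega,\ell,\ell'$, write $g=g_{z_\ell}$ and $g'=g_{z_{\ell'}}$. For $S\subseteq\Lambda_\ell$, let $S^\pi$ be the set of labels with an odd number of preimages in $S$. Expanding the three factors and averaging over $x,y,\xi$ gives

$$\mathrm E\big[g'(x)\,g(y)\,g(y+x\circ\pi+\xi)\big]=\sum_{S\subseteq\Lambda_\ell}\hat g(S)^2\,\hat g'(S^\pi)\,(1-2\delta)^{|S|}. \tag{3.2}$$

The terms with $S^\pi=\emptyset$ are non-negative. The term $S=\emptyset$ equals $m_\ell^2m_{\ell'}$, where $m_i$ is the mean of $g_{z_i}$.

Let $R$ be the sum of the terms with $S^\pi\neq\emptyset$. We have $\sum_S\hat g(S)^2\leqslant1$, and $(1-2\delta)^{2|S|}\leqslant1/(4\delta|S|)$ for non-empty $S$. The Cauchy–Schwarz inequality therefore gives

$$R^2\;\leqslant\;\frac1{4\delta}\sum_{S:\,S^\pi\ne\emptyset}\frac{\hat g(S)^2\,\hat g'(S^\pi)^2}{|S|}. \tag{3.3}$$

Now label every vertex $z$ independently. Choose a non-empty set $S$ with probability $\hat g_z(S)^2$ and take a uniform element of it; with the remaining probability take any label. If $z_\ell$ chooses $S$ and $z_{\ell'}$ chooses $S^\pi$, then the label of $z_{\ell'}$ has a preimage in $S$. The two labels then agree under $\pi$ with probability at least $1/|S|$.

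By (3.1), the sum in (3.3) thus has expectation at most $\gamma$ over $\omega$. Consequently $\mathrm E|R|\leqslant\sqrt{\gamma/(4\delta)}=\delta/2$.

Finally, we average (3.2) and apply Lemma 3.2 for each $\omega$. Since $\mathrm E_\omega[\bar m]=\mu(B)$,

$$\Pr[e\subseteq B]\;\geqslant\;\mathrm E_\omega[\bar m^3]-\frac3{2\sqrt d}-\frac\delta2\;\geqslant\;\mu(B)^3-\delta .\qquad∎$$

Theorem 2.3 and (2.1) now give our main result.

THEOREM 3.4. *It is NP-hard to approximate $\mathrm R\,|\,r_j\,|\sum w_jC_j$ within any factor below $\rho_{3,2}$, and in particular within $1.146$. This holds for restricted assignment instances with two processing times and at most three eligible machines per job.*

Ineligibility can also be expressed by a very late machine-dependent release date. The same bound therefore holds for *identical* machines with arbitrary release dates $r_{ij}$, a special case of the model in [24, Section 2].

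**4. A Stronger Bound from Unique Games.** A *Unique Games* instance is a Label Cover instance in which $\Sigma=\Gamma$ and all maps $\pi_f$ are bijections. The Unique Games Conjecture [16] states that for every $\gamma>0$ there is a label set for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$. We keep it as an explicit hypothesis; nothing outside this section depends on it.

We follow the method of Austrin and Mossel [2]. Let $g:\mathbb F_3^\Sigma\to[0,1]$ have orthogonal (Efron–Stein) decomposition $\sum_{S\subseteq\Sigma}g_S$ under the uniform measure, and put

$$\mathrm{Inf}_a^{d}(g)=\sum_{S\ni a,\ |S|\leqslant d}\|g_S\|_2^2 .$$

This quantity is convex in $g$ and at most $1$. Its sum over $a\in\Sigma$ is at most $d$. We need the following special case of a theorem of Mossel.

THEOREM 4.1 ([21]; see also [2]). *Let $\psi$ be a distribution on $\mathbb F_3^4$ with full support whose coordinates are uniform and pairwise independent. For every $\varepsilon>0$ there are $\tau>0$ and $d$ such that the following holds for every finite set $\Sigma$. Let $x^1,\dots,x^4\in\mathbb F_3^\Sigma$ be obtained by drawing $(x^1(a),\dots,x^4(a))$ from $\psi$ independently for each $a$. If $g:\mathbb F_3^\Sigma\to[0,1]$ satisfies $\mathrm{Inf}_a^d(g)\leqslant\tau$ for all $a$, then*

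$$\Big|\,\mathrm E\Big[\prod_{i=1}^4g(x^i)\Big]-\mathrm E[g]^4\Big|\leqslant\varepsilon .$$

THEOREM 4.2. *Under the Unique Games Conjecture, it is NP-hard to approximate $\mathrm R\,|\,r_j\,|\sum w_jC_j$ within any factor below $\rho_{4,3}$, and in particular within $1.155$.*

*Proof.* We verify the hypothesis of Theorem 2.3 for $(k,q)=(4,3)$. Fix a rational $\delta\in(0,1)$.

With probability $1-\delta/2$, let $\psi$ output $(s,t,s+t,s-t)$ for independent uniform $s,t\in\mathbb F_3$. Otherwise let it output a uniform vector. This distribution meets the conditions of Theorem 4.1. Every vector $(s,t,s+t,s-t)$ has a zero entry, because non-zero $s,t$ satisfy $s=\pm t$. Take $\tau$ and $d$ for $\varepsilon=\delta/2$, and a Unique Games instance with $\gamma=\min\{\delta/8,\ \delta\tau^2/(8d)\}$.

Let $X=V\times\mathbb F_3^\Sigma$, with blocks $\{(v,x),(v,x+\mathbf 1),(v,x-\mathbf 1)\}$. Under $\mu$, the vertex $v$ is the endpoint of a uniform edge and $x$ is uniform. To draw a clause, let $u$ be the endpoint in $U$ of a uniform edge. Choose independent uniform edges $f_i=(u,v_i)$ at $u$ for $i=1,\dots,4$, and draw $x^1,\dots,x^4$ as in Theorem 4.1. The entries of the clause are $(v_i,\,x^i\circ\pi_{f_i}^{-1})$.

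Suppose a labeling $\lambda$ satisfies a $1-\gamma$ fraction of the edges. Let $T=\{(v,x):x(\lambda(v))=0\}$, which is a transversal. If all four edges are satisfied, the clause meets $T$ exactly when $x^i(\lambda(u))=0$ for some $i$. It therefore misses $T$ with probability at most $4\gamma+\delta/2\leqslant\delta$.

Now suppose the value is at most $\gamma$, and fix $B\subseteq X$. Let $g_v$ be the indicator of $\{x:(v,x)\in B\}$. Let $g_u(x)$ be the average of $g_v(x\circ\pi_f^{-1})$ over the edges $f=(u,v)$ at $u$. Then

$$\Pr[e\subseteq B]=\mathrm E_u\,\mathrm E\Big[\prod_ig_u(x^i)\Big],\qquad \mathrm E_u\,\mathrm E[g_u]=\mu(B).$$

Call $u$ *bad* if $\mathrm{Inf}_a^d(g_u)>\tau$ for some $a$, and give it such a label $a$. By convexity, at least a $\tau/2$ fraction of the edges $f=(u,v)$ at a bad vertex satisfy $\mathrm{Inf}^d_{\pi_f(a)}(g_v)\geqslant\tau/2$. Each $v$ has at most $2d/\tau$ labels of influence at least $\tau/2$; give it one of them at random if there are any.

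This labeling satisfies an expected fraction of at least $\Pr[u\text{ bad}]\cdot\tau^2/(4d)$ of the edges. Hence $\Pr[u\text{ bad}]\leqslant4d\gamma/\tau^2\leqslant\delta/2$. Applying Theorem 4.1 to the other vertices, we obtain

$$\Pr[e\subseteq B]\;\geqslant\;\mathrm E_u\big[\mathrm E[g_u]^4\big]-\delta\;\geqslant\;\mu(B)^4-\delta.\qquad∎$$

**5. Scheduling without Release Dates.** If all jobs are available at time $0$, a short job can always go first. A conflict must then be paid for through processing volume.

We use instances with $w_j=p_j$. Idle time never helps, and without it every processing order has the value

$$\frac12\sum_iP_i^2+\frac12\sum_jp_j^2, \tag{5.1}$$

where $P_i$ is the load of machine $i$.

THEOREM 5.1 (Håstad [11]). *For every $\delta>0$, given a system of linear equations over $\mathbb F_2$ with exactly three variables each, it is NP-hard to distinguish whether some assignment satisfies at least a $1-\delta$ fraction of them, or no assignment satisfies more than a $1/2+\delta$ fraction.*

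THEOREM 5.2. *It is NP-hard to approximate $\mathrm R\,|\,|\sum w_jC_j$ within any factor below $33/32$, even for restricted assignment instances with $w_j=p_j$.*

*Proof.* We first make the system regular. Replace every variable by as many copies as it has occurrences, and let $n$ be the total number of copies. Let $D$ choose a uniform equation and, independently, a uniform copy of each of its variables. Every copy then occurs with probability $3/n$.

Both cases of Theorem 5.1 are preserved. For the second, note that an assignment to the copies yields a random assignment to the original variables, by choosing one copy of each. From now on, the copies are our variables.

For each variable $v$, create machines $(v,0)$ and $(v,1)$, and a long job of size $1$ that is eligible on both. Placing it on $(v,a)$ *blocks* that machine and encodes the value $a$.

Each equation $e$, on variables $v_1,v_2,v_3$, is violated by four triples $(a_1,a_2,a_3)$. For each of them, create a *bundle* of short jobs of total size $nD(e)/8$, eligible on the three machines $(v_i,a_i)$. A bundle consists of equal jobs of size at most $\delta$, and their number is a multiple of $6$. All weights equal the sizes. The short jobs have total size $n/2$.

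Call a bundle *trapped* if its three machines are blocked. A violated equation has exactly one trapped bundle, and a satisfied equation has none.

Suppose some assignment violates equations of probability at most $\delta$. Place the long jobs accordingly. Divide each bundle equally among its unblocked machines, or among all three if it is trapped.

The four violating triples of an equation differ from the assignment in all patterns of odd weight, or in all patterns of even weight. By symmetry, each of the three variables receives one third of the volume of the equation. The two machines of each variable $v$ thus receive short jobs of total size exactly $1/2$.

Let $y_v$ be the part on the blocked machine, so that $y_v\leqslant1/2$ and $\sum_vy_v\leqslant n\delta/8$. By (5.1), the value is at most

$$\frac12\sum_v\Big((1+y_v)^2+(\tfrac12-y_v)^2\Big)+\frac n2+\frac{n\delta}4\;\leqslant\;n\Big(\frac98+\delta\Big).$$

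Suppose instead that every assignment violates equations of probability at least $1/2-\delta$. In any schedule, let $ny$ be the total size of the short jobs on the $n$ blocked machines. The trapped bundles force $y\geqslant1/16-\delta/8$. By (5.1) and convexity, the value is at least

$$\frac n2\Big((1+y)^2+(\tfrac12-y)^2+1\Big)=n\Big(\frac98+\frac y2+y^2\Big)\;\geqslant\;n\Big(\frac{297}{256}-\delta\Big).$$

The ratio of the two bounds tends to $33/32$ as $\delta\to0$. ∎

**6. Lower Bounds for LP Relaxations.** Fix the machines, processing times, and release dates, but not the weights. A *weight-independent relaxation* is a polyhedron $Q$, in variables $C_j$ and any number of others, such that the completion time vector of every feasible schedule extends to a point of $Q$. It is a $\rho$–relaxation if, for every $w\geqslant0$, the optimum is at most $\rho\cdot\min_Q\sum_jw_jC_j$. The time-indexed LP of [24] is a weight-independent relaxation, and it remains one when valid inequalities that do not involve the weights are added.

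We reduce from Max-Cut, in the manner of [4]. For a graph $G$ on $\{1,\dots,n\}$ and $x\in\{0,1\}^n$, let $\mathrm{cut}_G(x)$ be the fraction of edges cut by $x$. Let $\mathrm{mc}(G)$ be its maximum, which is at least $1/2$.

Following [6], a *linear relaxation of Max-Cut* consists of a polyhedron $P$, a point $\tilde x\in P$ for every $x$, and an affine function $\Phi_G$ for every $G$, such that $\Phi_G(\tilde x)=\mathrm{cut}_G(x)$.

THEOREM 6.1 (Kothari, Meka, and Raghavendra [18]). *For every $\varepsilon>0$ there is $\kappa>0$ such that the following holds for infinitely many $n$. For every linear relaxation of Max-Cut on $n$ vertices with fewer than $2^{n^\kappa}$ inequalities, some graph $G$ satisfies $\max_P\Phi_G\geqslant(2-\varepsilon)\,\mathrm{mc}(G)$.*

A graph $G$ defines a $(2,2)$–system $H_G$. Let $X=\{1,\dots,n\}\times\{0,1\}$, with one block per vertex. Let $E$ contain $((u,b),(v,b))$ for *all* $u\ne v$ and $b\in\{0,1\}$. The distribution $D$ chooses a uniform edge of $G$, a uniform orientation $(u,v)$, and a uniform $b$. The measure $\mu$ is the distribution of $(u,b)$.

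LEMMA 6.2. *If $\mathrm{mc}(G)\leqslant(1+\varepsilon)/2$, then $H_G$ is $2\varepsilon$–dense.*

*Proof.* The hypothesis says that $\mathrm E[f(u)f(v)]\geqslant-\varepsilon$ for all $f$ with values in $\{-1,1\}$. The left-hand side is multilinear in the values of $f$, so the inequality extends to values in $[-1,1]$.

Given $B\subseteq X$, put

$$m(v)=\tfrac12\big(1_B(v,0)+1_B(v,1)\big),\qquad f(v)=\tfrac12\big(1_B(v,0)-1_B(v,1)\big).$$

Let $m'=m-\mu(B)$, which has mean $0$. Both $m'$ and $f$ take values in $[-1,1]$, and therefore

$$\Pr[e\subseteq B]=\mu(B)^2+\mathrm E[m'(u)m'(v)]+\mathrm E[f(u)f(v)]\;\geqslant\;\mu(B)^2-2\varepsilon.\qquad∎$$

THEOREM 6.3. *Let $\rho<\rho_{2,2}$; for example, $\rho=1.227$. There are $\kappa'>0$ and arbitrarily large sets $J$ of jobs with release dates for which every weight-independent $\rho$–relaxation has at least $2^{|J|^{\kappa'}}$ inequalities.*

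*Proof.* Choose $c$ and $\delta<1$ satisfying (2.6) for $k=q=2$, and put $\varepsilon=\delta/2$. Take $\kappa$ and a large $n$ from Theorem 6.1. Apply Reduction STAGGERED RELEASE to the systems $H_G$. The resulting set $J$ has $O(n^2)$ jobs, and only their weights $w^G$ depend on $G$.

Let $Q$ be a weight-independent relaxation with fewer than $2^{n^\kappa}-|J|$ inequalities. Obtain $P$ by adding $C_j\geqslant1$ for every long job and $C_{(e,h)}\geqslant t_h+\iota(e,h)\sigma$ for every short job.

For $x\in\{0,1\}^n$, let $T=\{(v,x_v):v=1,\dots,n\}$. Let $\tilde x\in P$ extend the completion time vector of the schedule $S_T$ from Lemma 2.1; this schedule does not depend on $G$. A random clause misses $T$ with probability $(1-\mathrm{cut}_G(x))/2$. Hence the functions

$$\Phi_G=1-\frac2{W'}\Big(\sum_jw^G_jC_j-A_{H_G}\Big)$$

turn $P$ into a linear relaxation of Max-Cut. The added inequalities imply $\Phi_G\leqslant1$ on $P$.

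Let $G$ be the graph given by Theorem 6.1. Since $\mathrm{mc}(G)\geqslant1/2$, we have $\max_P\Phi_G\geqslant1-\varepsilon/2$. The LP value for the weights $w^G$ is thus at most

$$A_{H_G}+\varepsilon W'/4\;\leqslant\; A+2\delta W.$$

Since $\Phi_G\leqslant1$, we also have $\mathrm{mc}(G)\leqslant1/(2-\varepsilon)\leqslant(1+\varepsilon)/2$. By Lemmas 6.2 and 2.2, the true optimum is at least $(1+c)A-\delta W$. By (2.6), $Q$ is not a $\rho$–relaxation. As $|J|=O(n^2)$, the theorem follows. ∎

The configuration LP [27] chooses for each machine a distribution over single-machine schedules, such that each job is covered with total probability $1$. It has exponential size, so Theorem 6.3 does not apply directly, but the same jobs give the same gap.

COROLLARY 6.4. *The configuration LP is not a $\rho$–relaxation of $\mathrm R\,|\,r_j\,|\sum w_jC_j$ for any $\rho<\rho_{2,2}$.*

*Proof.* Keep $c,\delta,\varepsilon$ as above, and let $G$ be a complete graph so large that $\mathrm{mc}(G)\leqslant(1+\varepsilon)/2$. The optimum is again at least $(1+c)A-\delta W$.

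Let each machine process only its long job with probability $1/2$. With probability $1/2$, let it process all its eligible short jobs, completing $(e,h)$ at $t_h+\iota(e,h)\sigma$. Every job is eligible on exactly two machines, so this solution is feasible. Its value is $A_{H_G}\leqslant A+\delta W$. ∎

**7. Guarantees for All Jobs Simultaneously.** The analysis in [24] bounds the expected completion time of each individual job by twice its LP completion time. One may ask for a single schedule in which every job is within a given factor of an achievable target. This amounts to minimizing $\max_jw_jC_j$.

A classical additive counterpart gives each job a *delivery time* $q_j\geqslant0$ and minimizes $\max_j(C_j+q_j)$. Both problems generalize makespan minimization, for which Lenstra, Shmoys, and Tardos [19] proved a guarantee of $2$ and a lower bound of $3/2$. Here the long jobs no longer share the loss with the short jobs, and staggered release dates give the factor $2$.

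THEOREM 7.1 (Dinur, Regev, and Smyth [9]). *For every constant $K\geqslant2$, it is NP-hard to distinguish $3$–uniform hypergraphs that are $2$–colorable from those in which every $K$–coloring has a monochromatic edge.*

THEOREM 7.2. *With release dates, both $\max_jw_jC_j$ and $\max_j(C_j+q_j)$ are NP-hard to approximate within any factor below $2$, even for restricted assignment instances with two processing times.*

*Proof.* Fix $N\geqslant2$ and take a hypergraph from Theorem 7.1 with $K=2N$. For each vertex $v$, create machines $(v,0)$ and $(v,1)$, and a long job eligible on both. It has length $1$, release date $0$, and *target* $1$.

For each edge $e$, each $b\in\{0,1\}$, and $h=1,\dots,N-1$, create a short job $(e,b,h)$. It is eligible on $\{(v,b):v\in e\}$ and has release date $h/N$ and target $(h+1)/N$. The short jobs have equal lengths that sum to $1/N$. For a job with target $d_j$, put $w_j=1/d_j$ and $q_j=1-d_j$.

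Given a proper $2$–coloring, start the long job of $v$ at time $0$ on the machine named by its color. Every short job then has an eligible machine without a long job. Processing the short jobs there in order of release dates meets all targets. Both objectives are thus at most $1$.

Now suppose that there is no proper $K$–coloring, and consider any schedule. If some long job starts at time $1-1/N$ or later, both objectives are at least $2-1/N$.

Otherwise, give $v$ the color $(b,h)$ if its long job runs on $(v,b)$ and starts in $[(h-1)/N,\,h/N)$. Some edge $e$ is monochromatic, say in color $(b,h)$. The job $j=(e,b,h)$ finds all its machines busy from its release until at least $1+(h-1)/N$. Hence

$$w_jC_j\geqslant\frac{N+h-1}{h+1}\geqslant2-\frac2N,\qquad C_j+q_j\geqslant2-\frac2N .$$

Since $N$ is arbitrary, the theorem follows. ∎

For delivery times, this bound is attained on a class that contains the hard instances.

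THEOREM 7.3. *Suppose that the data are integral and that each machine has at most two distinct finite processing times. Then minimizing $\max_j(C_j+q_j)$ subject to release dates has a $2$–approximation algorithm. Unless $\mathrm P=\mathrm{NP}$, no smaller factor is possible on this class.*

*Proof.* Let $a_i$ and $b_i$ be the processing times on machine $i$; if there is only one, omit the late slots below. For an integer $T\geqslant\max_j\max\{r_j,q_j\}$, create the following slots on machine $i$, for $s=1,\dots,|J|$.

- The *early* slot $[T-sa_i,\;T-(s-1)a_i]$ accepts job $j$ if $p_{ij}=a_i$ and $r_j\leqslant T-sa_i$.
- The *late* slot $[T+(s-1)b_i,\;T+sb_i]$ accepts job $j$ if $p_{ij}=b_i$ and $sb_i+q_j\leqslant T$.

Any matching of all jobs to accepting slots is a feasible schedule of value at most $2T$.

Conversely, a schedule of value at most $T$ yields such a matching. On each machine $i$, send the $s$th job of length $a_i$, counted from the end, to the $s$th early slot. Send the $s$th job of length $b_i$, counted from the beginning, to the $s$th late slot.

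The existence of a matching is monotone in $T$. Binary search thus finds a $T$ that admits one and does not exceed the optimum. The lower bound is Theorem 7.2. ∎

**8. Concluding Remarks and Open Problems.** We have not determined the approximation threshold of either weighted completion time problem. Unless P = NP, the threshold with release dates lies between $1.146$ and $1.8786$, and the threshold without them lies between $33/32$ and $1.3168$.

In our reductions, the long jobs only encode variables, and the short jobs only test clauses. Larger lower bounds may require jobs that do both. Our proofs also rely on weights: a long job carries as much weight as many short ones. They therefore give no comparable bound for the unweighted problem $\mathrm R\,|\,r_j\,|\sum C_j$, which is APX-hard [13].

The gap $\rho_{2,2}$ for linear programs exceeds both of our hardness bounds. It is open whether semidefinite relaxations are provably better than all small linear ones for this problem. Finally, we do not know whether the guarantee in Theorem 7.3 extends to arbitrary processing times. By Theorem 7.2, such an extension would be best possible.

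**Appendix A. The Numerical Constants.** To prove (2.1), it suffices to check that $\varphi(c)>c$ at the three stated values. Put $z=\beta/(c+\beta)$. The integrand of $\varphi$ equals $zu^k/(1-z(1-u^k))$, and hence

$$\varphi(c)=\sum_{n\geqslant0}b_nz^{n+1},\qquad b_n=\int_0^1u^k(1-u^k)^n\,du .$$

We have $b_0=1/(k+1)$, and integration by parts gives $b_n=b_{n-1}\cdot nk/(nk+k+1)$. All terms are positive, so every partial sum is a lower bound. The table lists the first six terms, each rounded down.

| $(k,q)$ | $c$ | $z$ | first six terms | sum |
|---|---|---|---|---|
| $(2,2)$ | $0.227$ | $250/477$ | .1747, .0366, .0109, .0038, .0014, .0005 | $0.2279$ |
| $(3,2)$ | $0.146$ | $125/271$ | .1153, .0227, .0063, .0020, .0006, .0002 | $0.1471$ |
| $(4,3)$ | $0.155$ | $3200/5711$ | .1120, .0279, .0096, .0038, .0016, .0007 | $0.1556$ |

In each row the sum exceeds $c$, as required.
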